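# On the effective observation length of densely sampled cyclic long-memory processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayache, Kravchenko and Olenko, 2024, estimated the pole $s_0$ and the memory parameter $\alpha$ of a cyclic long-memory Gaussian process from discrete samples in a growing window $[-\theta,\theta]$. This paper asks whether the window has to grow. It shows that $n$ exact observations have the effective length $\mathcal T=\theta+\sum_{k\le n}\mu_k^{-1/(2k)}$, where $\mu_k$ is the spectral moment of order $2k$. Over classes defined by bounds on these moments, the minimax rates for $s_0$ and $\alpha$ are $\mathcal T^{-1}$ and $\mathcal T^{-4/9}$. They are attained by a filter-type estimator that needs no knowledge of the moments, and no other placement of the observations improves them. In particular, long memory can be estimated from a fixed window exactly when the class satisfies Carleman's condition. For a fixed window the minimax rates are also found under measurement noise.

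## 1. Introduction

A stationary process has cyclic long memory when its spectral density has an integrable pole at a non-zero frequency. The location $s_0$ and the exponent $\alpha$ of the pole describe the covariance at very large lags, so they are normally estimated from long records. For time series of length $n$, the pole was estimated at the rate $n^{-1}$ in parametric models [10] and at slightly slower rates in semiparametric ones [12, 23]. Optimal rates for the memory parameter were found in [2, 11].

For continuous-time processes, the publications [1, 3] estimated both parameters by filter transforms. The paper [4] adapted the method to samples with step $\delta\to0$ in a window $[-\theta,\theta]$, where $\theta\to\infty$. There the small step serves only to control the discretisation error. This suggests the following question. *Can a smaller step replace a longer window and, if so, at what rate of exchange?*

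The theory of fixed-domain asymptotics mostly points to a negative answer. For spectral densities with power-law tails, only high-frequency characteristics can be estimated from a bounded window [7, 21, 24]. When both the window and the sampling rate grow, the minimax bounds in [14] identify the window length as the effective sample size. On the other hand, a very smooth process is determined by an arbitrarily short piece of its trajectory [16, 21]. This has been used for parametric models with analytic covariances [19, 22]. Optimal extrapolation of deterministic analytic functions of known regularity was studied in [6, 8]. To our knowledge, no rates of convergence are available for estimating a spectral pole or a memory parameter from a bounded window.

We answer the question for the semiparametric model of [4]. Let $\mu_k$ be the spectral moment of order $2k$. For $n$ exact observations, the minimax rates for $s_0$ and $\alpha$ are $\mathcal T^{-1}$ and $\mathcal T^{-4/9}$, where

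$$\mathcal T=\theta+\sum_{k=1}^{n}\mu_k^{-1/(2k)} .$$

The sum is a partial sum of Carleman's series from the moment problem. For example, if the spectral density has Gaussian tails, then $n$ observations in $[-1,1]$ locate the pole with an error of order $n^{-1/2}$, and this order is optimal. Measurement noise truncates the sum at an explicit index.

That a quasi-analytic trajectory is determined by a piece of it is the classical Denjoy–Carleman theorem. What is new here is the rates, their attainment without knowledge of the smoothness, and the matching lower bounds for all designs.

The upper bounds extend the sample to a longer window by a spline whose norm is chosen from the data. Its error is controlled by an inequality of Bang [5, 18]. The lower bounds rest on an estimate of a Christoffel function of exponential sums. Such estimates are known for polynomials with exponential weights [15] and for sums with unrestricted exponents [9], and they underlie a classical criterion for the equivalence of Gaussian measures [20]. Ours accounts for the window, the sample size, the noise and the pole simultaneously.

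Section 2 introduces the model and the effective length. Section 3 constructs the extrapolation, and Section 4 studies two filter statistics. They are combined in Section 5. The lower bounds are proved in Section 6. Section 7 contains examples, and Section 8 lists open problems.

## 2. Definitions and assumptions

The symbols $C$ and $c$ denote positive constants that may change from line to line. We write $[\cdot]$ for the integer part and put $\operatorname{sinc}u=(\sin u)/u$.

Let $X(t)$, $t\in\mathbb R$, be a measurable real zero-mean stationary Gaussian process with covariance $\int e^{it\lambda}f(\lambda)\,d\lambda$. We use the model of [4].

**Assumption 1.** The spectral density is

$$f(\lambda)=\frac{h(\lambda)}{|\lambda^2-s_0^2|^{2\alpha}},\qquad s_0>1,\quad \alpha\in(0,1/2).$$

Here $h\in C^4(\mathbb R)$ is even, non-negative, bounded and positive near $s_0$. Also, $h(0)=1$, $h^{(i)}(0)=0$ for $i=1,\dots,4$, and $h(\lambda)(1+|\lambda|)^{-\varepsilon}$ is integrable for every $\varepsilon>0$.

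**Definition 1.** Let $L\ge4$ and $1=\omega_1\le\omega_2\le\dots\le\infty$. The class $\mathcal F(L,\omega)$ consists of the densities that satisfy Assumption 1 and the conditions

$$s_0\le L,\qquad \frac1L\le\alpha\le\frac12-\frac1L,\qquad h(s_0)\ge\frac1L,\qquad \max_{0\le i\le4}\|h^{(i)}\|_\infty\le L,$$

$$\mu_k:=\int_{\mathbb R}\lambda^{2k}f(\lambda)\,d\lambda\le(L\omega_k)^{2k},\qquad k\ge1 .$$

In this class $\mathbb EX(t)^2\le C$ and $\mathbb E(X(t)-X(t'))^2\le L^2(t-t')^2$.

**Remark 1.** Suppose that $f$ satisfies Assumption 1, the derivatives of $h$ are bounded, and $\mu_1<\infty$. By Lyapunov's inequality, $(\mu_k/\mu_0)^{1/(2k)}$ is non-decreasing. Hence $f$ belongs to a class with $\omega_k\asymp\mu_k^{1/(2k)}$. Infinite $\omega_k$ correspond to finite smoothness, and $\omega_k\equiv1$ to band-limited processes.

The data are

$$y_l=X(t_l)+\sigma\xi_l,$$

observed at $n$ distinct times $t_l\in[-\theta,\theta]$. Here $\sigma\in[0,1]$ is known, and the $\xi_l$ are independent standard normal variables, independent of $X$. The *regular design* with step $\delta\le\theta$ is $t_l=l\delta$, $|l|\le N=[\theta/\delta]$, so that $n=2N+1$.

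**Definition 2.** Put $S_k=\sum_{i=1}^k1/\omega_i$ and

$$K=\min\big\{k\ge1:\ k=n\ \text{ or }\ (e+S_k/\theta)^k\ge n/\sigma^2\big\}.$$

In particular, $K=n$ if $\sigma=0$. The *effective length* of the sample is

$$\mathcal T=\theta+S_K .$$

We will use that $S_k\ge1$, that $k/\omega_k\le S_k\le k$, and that $S_k/k$ is non-increasing.

**Assumption 2.** The filter $\psi$ is real, infinitely differentiable, supported in $[-1,1]$ and not identically zero, and $\int\psi=0$.

Its Fourier transform is $\widehat\psi(u)=\int e^{-iut}\psi(t)\,dt$. We add a modulation frequency $s$ to the filter transform of [1, 4].

**Definition 3.** For a function $Z$ on $[b-a,b+a]$, put

$$d_Z(a,b,s)=\frac1{\sqrt a}\int\psi\Big(\frac{t-b}a\Big)e^{-is(t-b)}Z(t)\,dt .$$

By the spectral representation of $X$,

$$\mathbb E\,d_X(a,b,s)\overline{d_X(a,b',s)}=\int e^{i(b-b')(s+u/a)}|\widehat\psi(u)|^2f(s+u/a)\,du. \tag{1}$$

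In Sections 3–5, limits are taken along arbitrary sequences of sampling parameters, of $\omega$, and of densities $f\in\mathcal F(L,\omega)$, with $L$ and $\psi$ fixed. All $O_P$ bounds are therefore uniform over the classes.

## 3. Extrapolation statistics

This section shows how to extend a sample beyond its window without knowing how smooth the process is. The first lemma is a form of Bang's theorem [5]; see [18, Theorem A and §5.1]. We include a proof of the version needed here.

**Lemma 1.** *Let $I$ be a compact interval and $1\le\rho_1\le\dots\le\rho_p$. Suppose that a real function $g\in C^p(I)$ has at least $p$ distinct zeros and $|g^{(k)}|\le H\rho_1\cdots\rho_k$ for $0\le k\le p$. Then*

$$\sup_I|g|\le H\exp\Big(2e|I|-\sum_{k=1}^p\rho_k^{-1}\Big).$$

*Proof.* We may take $H=1$. Put $u_k=|g^{(k)}|/(e^k\rho_1\cdots\rho_k)$. Then $u_k\le e^{-k}$, and $|u_k'|\le e\rho_{k+1}u_{k+1}$ almost everywhere for $k<p$. Define

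$$\eta_q=-\log\max(e^{-p},u_q,\dots,u_{p-1}),\quad 0\le q\le p,\qquad \Phi(y)=\int_0^y\frac{dv}{\rho_{\lceil v\rceil}},\quad 0\le y\le p .$$

Each $\eta_q$ is Lipschitz with values in $[0,p]$, and $\eta_p=p$.

At almost every point where $\eta_q'\ne0$, the value $\eta_q$ is not an integer, and $e^{-\eta_q}$ has the same value and derivative as some $u_k$ with $q\le k<p$. At such a point $k+1\le\lceil\eta_q\rceil$ and $u_{k+1}\le e^{-\eta_q}$. Hence $|\eta_q'|\le e\rho_{\lceil\eta_q\rceil}$. It follows that $\Phi\circ\eta_q$ is Lipschitz with constant $e$.

By Rolle's theorem there are points $x_0\le\dots\le x_{p-1}$ with $g^{(q)}(x_q)=0$, so that $\eta_q(x_q)=\eta_{q+1}(x_q)$. Passing from $x_{p-1}$ down to $x_0$, and then to any $x\in I$, gives $\Phi(\eta_0(x))\ge\Phi(p)-2e|I|$. It remains to note that $|g|\le e^{-\eta_0}$ and $\Phi(y)\le y$. ∎

Let $(Y_l)_{l\in\mathbb Z}$ be a zero-mean stationary Gaussian sequence with a non-zero spectral density. It is attached to the times $l\delta$ and observed for $|l|\le N=[\theta/\delta]$, where $N\ge1$. Consider the scaled differences

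$$D_k=\delta^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki Y_{i-N},\qquad 0\le k\le2N .$$

**Definition 4.** The extrapolation of the sample is constructed in three steps.

1. Put $U_0=1$ and $U_k=\max(1,8^k|D_k|)$ for $k\ge1$. Let $(M_k)_{0\le k\le2N}$ be the greatest log-convex minorant of $(U_k)$, and put $\widehat S=\sum_{k=1}^{2N}M_{k-1}/M_k$.
2. Let $T$ be the largest of the numbers $\theta,2\theta,4\theta,\dots$ that does not exceed $\max(\theta,\widehat S/12)$.
3. Let $G$ minimise
$$\|G\|_M^2=\sum_{k=0}^{2N}M_k^{-2}\int_{-T}^T G^{(k)}(t)^2\,dt$$
subject to $G(l\delta)=Y_l$, $|l|\le N$. For $|t|\le T$ put $\widehat X(t)=G(l(t)\delta)$, where $l(t)$ is $t/\delta$ rounded towards zero.

To describe its accuracy, we use the deterministic quantities

$$v_k=(\mathbb ED_k^2)^{1/2},\qquad S^*=\sum_{k=1}^{2N}\min(1,v_k^{-1/k}),\qquad \mathcal T^*=\theta+S^* .$$

**Lemma 2.** *Suppose that $v_0+v_1\le C$ and $\mathcal T^*\to\infty$. Then $T/\mathcal T^*=O_P(1)$, $\mathcal T^*/T=O_P(1)$, and*

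$$\max_{|l\delta|\le T}|G(l\delta)-Y_l|=O_P(Te^{-T}).$$

*Proof.* Regard the spectral measure $\nu$ of $(Y_l)$ as a measure on $[-\pi/\delta,\pi/\delta]$. Then

$$v_k^2=\int\Big(\frac{2\sin(\lambda\delta/2)}{\delta}\Big)^{2k}\nu(d\lambda),$$

so $(v_k)$ is positive and log-convex. The spectral representation extends the sequence to a band-limited stationary process $Y(t)$ with smooth paths and $Y(l\delta)=Y_l$. It satisfies $\mathbb EY^{(k)}(t)^2\le(\pi/2)^{2k}v_k^2$.

Fix $z\ge\max(1,v_0)$, and let $E_z$ be the event that

$$2^{-k}v_k/z\le|D_k|\le2^kzv_k\qquad\text{for all }1\le k\le2N .$$

Each $D_k/v_k$ is standard normal, so the union bound gives $P(E_z)\ge1-2/z$. On $E_z$ the log-convex sequences $1$ and $4^kv_k/z$ lie below $(U_k)$. Hence $M_0=1$ and

$$\max(1,4^kv_k/z)\le M_k\le\max(1,16^kzv_k),\qquad 0\le k\le 2N. \tag{2}$$

The ratios $\rho_k=M_k/M_{k-1}$ are non-decreasing and at least $1$. This monotonicity and Carleman's inequality $\sum(a_1\cdots a_k)^{1/k}\le e\sum a_k$ give

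$$\widehat S\le\sum_{k=1}^{2N}M_k^{-1/k}\le e\widehat S .$$

Together with (2), this yields $S^*/(16ez)\le\widehat S\le zS^*$ on $E_z$. The first two claims follow.

On $E_z$ we have $T\le z\mathcal T^*$ and, by (2),

$$\|Y\|_M^2\le z^2\sum_{k=0}^{2N}(4^kv_k)^{-2}\int_{-z\mathcal T^*}^{z\mathcal T^*}Y^{(k)}(t)^2\,dt .$$

The expectation of the last sum is at most $2z\mathcal T^*\sum_k(\pi/8)^{2k}\le3z\mathcal T^*$. Thus $\|Y\|_M=O_P(\sqrt T)$. By (2), also $M_1=O_P(1)$.

If $T=\theta$, the maximum in the lemma is zero. Suppose that $T>\theta$, so that $\widehat S\ge12T$. We may assume $T\ge1$. The function $g=Y-G$ is the orthogonal projection of $Y$ onto the functions vanishing at the $2N+1$ nodes. Therefore $\|g\|_M\le\|Y\|_M$. For $k\le2N-1$, with $L_2$ norms taken over $[-T,T]$,

$$\sup|g^{(k)}|\le\frac{\|g^{(k)}\|_2}{\sqrt{2T}}+\sqrt{2T}\,\|g^{(k+1)}\|_2\le H\rho_2\cdots\rho_{k+1},\qquad H=2\sqrt{2T}\,M_1\|Y\|_M .$$

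Apply Lemma 1 with $p=2N-1$ and the ratios $\rho_2,\dots,\rho_{2N}$. Their reciprocals sum to at least $12T-1$. Since $4e<11$, we obtain $\sup|g|\le He^{1-T}$, and $H=O_P(T)$. ∎

Lemma 1 is applied to each trajectory separately. This is why the weights $M_k$ may depend on the data being extrapolated.

## 4. Filter statistics

In this section $T\to\infty$ is deterministic, and $\widehat X$ is any random function on $[-T,T]$ such that

$$\int_{-T}^T(\widehat X(t)-X(t))^2\,dt=O_P(1). \tag{3}$$

The first statistic is a tapered version of the periodogram maximiser of [23]:

$$\widehat s=\mathop{\rm arg\,max}_{s\in\{0,\,1/T,\,2/T,\dots\}}|d_{\widehat X}(T,0,s)| . \tag{4}$$

The maximum exists by the Riemann–Lebesgue lemma. In case of ties, take the smallest maximiser.

**Lemma 3.** *Under (3), $\widehat s-s_0=O_P(T^{-1})$.*

*Proof.* Put $d(s)=d_X(T,0,s)$, $J(s)=\mathbb E|d(s)|^2$ and $v=T(s-s_0)$. We have

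$$f(\lambda)\le L\big(|\lambda-s_0|^{-2\alpha}+|\lambda+s_0|^{-2\alpha}\big),$$

and $\widehat\psi$ decreases rapidly. So (1) gives $J(s)\le CT^{2\alpha}(1+|v|)^{-2\alpha}$ for all $s\ge0$. Also, $h\ge1/(2L)$ near $s_0$, and $\widehat\psi$ does not vanish identically on $[-1,1]$. Hence $J(s)\ge cT^{2\alpha}$ when $|v|\le1$ and $T$ is large.

By considering real and imaginary parts, we get

$$P(|d(s)|>x)\le4e^{-x^2/(4J(s))},\qquad P(|d(s)|\le x)\le2x/\sqrt{J(s)} .$$

Fix $\varepsilon>0$. At the grid point nearest to $s_0$, we have $|d(s)|>3\varepsilon T^\alpha$ with probability at least $1-C\varepsilon$. The probability that $|d(s)|>\varepsilon T^\alpha$ at some grid point with $|v|>A$ is at most

$$8\sum_{k\ge[A]}\exp(-c\varepsilon^2k^{2/L}),$$

which tends to zero as $A\to\infty$. Finally, by (3) and the Cauchy–Schwarz inequality,

$$\sup_s|d_{\widehat X}(T,0,s)-d(s)|=O_P(1)=o_P(T^\alpha).$$

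Thus $\limsup P(T|\widehat s-s_0|>A)\le C\varepsilon$ for all sufficiently large $A$. ∎

For the second statistic, put

$$\bar d_Z(a,s)=\frac1{2m+1}\sum_{|k|\le m}|d_Z(a,ka,s)|^2,\qquad m=[T/a]-1 .$$

As in [1, 2], we combine several scales to remove the leading bias. With $a_i=2^iT^{1/9}$, define

$$\widehat\alpha=\frac{\log\bar d_{\widehat X}(a_0,\widehat s)-5\log\bar d_{\widehat X}(a_1,\widehat s)+4\log\bar d_{\widehat X}(a_2,\widehat s)}{6\log2}. \tag{5}$$

If this expression is undefined, set $\widehat\alpha=0$.

**Lemma 4.** *Under (3), $\widehat\alpha-\alpha=O_P(T^{-4/9})$.*

*Proof.* Let $a$ be one of $a_0,a_1,a_2$, so that $m\asymp a^8$. For $|u|\le a$,

$$f(s_0+u/a)=a^{2\alpha}|u|^{-2\alpha}\tilde h(u/a),\qquad \tilde h(x)=h(s_0+x)(2s_0+x)^{-2\alpha}.$$

The function $\tilde h$ has four bounded derivatives on $[-1,1]$. The region $|u|>a$ contributes $O(a^{-9})$ to (1), since $\int f\le C$ and $\widehat\psi$ decreases rapidly. As $|\widehat\psi|$ is even, Taylor's formula gives

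$$\mathbb E\,\bar d_X(a,s_0)=a^{2\alpha}\big(A_0+A_2a^{-2}+O(a^{-4})\big),$$

where $A_0$ and $A_2$ do not depend on $a$, $c\le A_0\le C$ and $|A_2|\le C$.

Let $\Gamma$ be the Hermitian covariance matrix of $d_X(a,ka,s_0)$, $|k|\le m$. Since $\widehat\psi(0)=0$, we have $|\widehat\psi(u)|^2|u|^{-2\alpha}\le C(1+u^2)^{-1}$. By (1), up to unimodular factors and errors $O(a^{-9})$, the entries $\Gamma_{kl}$ are therefore the Fourier coefficients of order $k-l$ of a $2\pi$-periodic function bounded by $Ca^{2\alpha}$. Parseval's identity gives

$$\|\Gamma\|_{HS}\le C(\sqrt m\,a^{2\alpha}+ma^{-9}).$$

The covariance matrices of the real and imaginary parts are positive semidefinite and add up to $\operatorname{Re}\Gamma$. So each has Hilbert–Schmidt norm at most $\|\Gamma\|_{HS}$. By the variance formula for Gaussian quadratic forms, the standard deviation of $\bar d_X(a,s_0)$ is at most $C\|\Gamma\|_{HS}/m\le Ca^{2\alpha-4}$.

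It remains to replace $(X,s_0)$ by $(\widehat X,\widehat s)$. Almost every time point lies in at most two of the intervals $[ka-a,ka+a]$. The triangle and Cauchy–Schwarz inequalities, (3) and Lemma 3 give

$$\Big|\bar d_{\widehat X}(a,\widehat s)^{1/2}-\bar d_X(a,s_0)^{1/2}\Big|\le\frac C{\sqrt m}\Big(\|\widehat X-X\|_2+a|\widehat s-s_0|\,\|X\|_2\Big)=O_P(a^{-4}),$$

where the norms are taken over $[-T,T]$. Consequently,

$$\log\bar d_{\widehat X}(a,\widehat s)=2\alpha\log a+\log A_0+(A_2/A_0)a^{-2}+O_P(a^{-4}).$$

The weights $1,-5,4$ in (5) cancel the second and third terms and turn the first into $6\alpha\log2$. ∎

## 5. Estimation of $(s_0,\alpha)$

We now apply (4) and (5) to the output $(T,\widehat X)$ of Definition 4. The design is regular, and two regimes are considered.

**(A)** $\sigma=0$ and $\theta\delta\le1$. Definition 4 is applied to $Y_l=X(l\delta)$.

**(B)** $0<\sigma\le1$ and $\theta$ is fixed. Put $\ell=\log(n/\sigma^2)$. Let $\beta$ be the smallest odd integer not less than $n/\ell$, and let $n'=2N'+1$ be the largest odd integer not exceeding $n/\beta$. Definition 4 is applied to the block averages

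$$Y_l=\frac1\beta\sum_{|i|<\beta/2}y_{l\beta+i},\qquad |l|\le N',$$

with step $\delta'=\beta\delta$ and window parameter $\theta'=N'\delta'$.

In neither regime does the estimator use $L$ or $\omega$.

**Theorem 1.** *Let $f\in\mathcal F(L,\omega)$, let Assumption 2 hold, and let $\mathcal T\to\infty$. In each of the regimes* (A) *and* (B),

$$\widehat s-s_0=O_P(\mathcal T^{-1}),\qquad \widehat\alpha-\alpha=O_P(\mathcal T^{-4/9}).$$

*Proof.* We claim that in both regimes

$$v_0+v_1\le C,\qquad \mathcal T^*\ge c\,\mathcal T,\qquad \sup_{t\in\mathbb R}\mathbb E(Y_{l(t)}-X(t))^2\le C/\mathcal T^*. \tag{6}$$

Assume this for the moment. Lemma 2 and Markov's inequality then show that (3) holds with the random $T$.

Let $T^*$ be the largest possible value of $T$ in step 2 of Definition 4 that does not exceed $\mathcal T^*$. For a fixed integer $i$, apply Lemmas 3 and 4 with the deterministic length $2^iT^*$. As the random function take $\widehat X$ on the event $\{T=2^iT^*\}$, and $X$ otherwise. By Lemma 2, finitely many of these events carry probability arbitrarily close to one. The errors are therefore $O_P(1/\mathcal T^*)$ and $O_P((\mathcal T^*)^{-4/9})$, and the theorem follows.

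*Proof of (6) in regime* (A). We have $v_k^2\le\mu_k$. So $v_0+v_1\le C$ and $S^*\ge S_{2N}/L\ge S_n/(2L)$. The conditions $\delta\le\theta$ and $\theta\delta\le1$ give $\mathcal T^*\le\theta+2\theta/\delta\le3\delta^{-2}$. Finally, $\mathbb E(Y_{l(t)}-X(t))^2\le L^2\delta^2$.

*Proof of (6) in regime* (B). Here the constants may depend on $\theta$. Since $\mathcal T\to\infty$, both $K$ and $n$ tend to infinity. By construction,

$$n'\le\ell,\qquad n'\asymp\min(n,\ell),\qquad \delta'\asymp1/n',\qquad \theta'\asymp1 .$$

The averaged noise has variance $\sigma'^2=\sigma^2/\beta\le\ell e^{-\ell}$. Averaging does not increase the mean-square norms of the derivatives of $X$, so

$$v_k\le(L\omega_k)^k+\sigma'(2/\delta')^k\le(L\omega_k)^k+\sigma'(C\ell)^k,\qquad k\ge1. \tag{7}$$

Hence $v_0+v_1\le C$. Moreover, $\mathcal T^*\le Cn'$ and

$$\mathbb E(Y_{l(t)}-X(t))^2\le C\delta'^2+\sigma'^2\le C/n' .$$

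It remains to bound $\mathcal T^*$ from below. By Definition 2, $(e+S_{K-1}/\theta)^{K-1}<e^\ell$. Thus $K\le\min(n,\ell+1)\le Cn'$, and $S_k^k\le\theta^ke^{\ell/8}$ for $k\le(K-1)/8$. For these $k$, the inequalities $x\le e^x$ and $k\le\omega_kS_k$ give

$$\ell^k\le(8k)^ke^{\ell/8}\le(8\theta\omega_k)^ke^{\ell/4}.$$

Since $\sigma'e^{\ell/4}\le1$, it follows from (7) that $v_k\le(C\omega_k)^k$ for all $k\le k_0:=\min(2N',[(K-1)/8])$. As $k_0\ge cK$, we obtain

$$S^*\ge cS_{k_0}\ge c(k_0/K)S_K\ge c\,\mathcal T .$$

This completes the proof. ∎

**Remark 2.** The sampling conditions in [4, Lemma 3] imply $\theta\delta\to0$, so they fall within regime (A). In the notation of [4], they also imply $r_j\ge c(a_j/\theta_j)^{1/2}$, because $(m_j-1)\gamma_j\le2\theta_j$. The bound $\max(a_j^2r_j,a_j^{-2})$ obtained there for both parameters is therefore at least of order $\theta_j^{-2/9}$, however small the step. That bound is almost sure and also covers non-differentiable processes, whereas Theorem 1 holds in probability and assumes $\mu_1<\infty$.

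## 6. Lower bounds

This section proves that Theorem 1 cannot be improved by any estimator or any design. The times $t_l\in[-\theta,\theta]$, the sequence $\omega$ and the noise level $\sigma\in[0,1]$ are arbitrary. We fix $s_0>1$ and $\alpha\in(0,1/2)$, and constants depend only on these two numbers. All arguments remain valid if $\mathcal T$ is replaced by any larger number.

Put $\Lambda=2s_0+2$, $R=2\Lambda$, and

$$w(\lambda)=\min\Big\{1,\ \inf_{k\ge1}\Big(\frac{R\omega_k}{|\lambda|}\Big)^{2k}\Big\},\qquad \varrho(\lambda)=|\lambda-s_0|+\frac1{\mathcal T},\qquad V(\lambda)=\frac{w(\lambda)}{(1+|\lambda|)^3\varrho(\lambda)^{2\alpha}} .$$

The function $w$ is non-increasing in $|\lambda|$ and equals $1$ on $[-R,R]$.

We need the Turán–Nazarov inequality [17]. There is an absolute constant $A\ge1$ such that, if $Q$ is a linear combination of at most $K$ functions $e^{it\lambda}$ with real $t$, then

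$$\sup_I|Q|\le(A|I|/|E|)^{K-1}\sup_E|Q|$$

for every interval $I$ and every measurable $E\subset I$ of positive measure. Let $r\ge1$, and let $E$ be the subset of $[-r,r]$ on which $|Q|^2\le r^{-1}\int_{-r}^r|Q|^2$. Then $|E|\ge r$, and so

$$|Q(\lambda)|^2\le\Big(\frac{2A|\lambda|}r\Big)^{2K}\int_{-r}^r|Q|^2,\qquad|\lambda|\ge r. \tag{8}$$

Polynomials of degree less than $K$ are locally uniform limits of such sums, so they also satisfy (8).

**Lemma 5.** *Let $f$ be integrable and $f\ge cV$. For $\gamma\in\mathbb C^n$ put*

$$P(\lambda)=\sum_l\gamma_le^{it_l\lambda},\qquad \|P\|^2=\int|P|^2f+\sigma^2|\gamma|^2 .$$

*Then $|P(x)|^2\le C\,\mathcal T\varrho(x)^{2\alpha}\|P\|^2$ for all $|x|\le\Lambda$.*

*Proof.* Put $r=RK/S_K$. Then $R\le r\le\min(RK,R\omega_K)$. We first show that, for some constant $C_1$,

$$|P(\lambda)|\le(C_1|\lambda|/r)^K\|P\|,\qquad|\lambda|\ge r. \tag{9}$$

For $k\le K$ we have $R\omega_k/r\ge k/K$, and for $k>K$ we have $R\omega_k/r\ge1$. Hence $w(r)\ge\min_{k\le K}(k/K)^{2k}\ge e^{-K}$. Therefore $V\ge C^{-K}$ on $[-r,r]$, and

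$$\int_{-r}^r|P|^2\le C^K\|P\|^2 .$$

If $K=n$, then (9) follows from (8). If $K<n$, then $n\le\sigma^2(e+S_K/\theta)^K$, and there are two cases.

If $S_K\le\theta$, then $|P|^2\le n|\gamma|^2\le4^K\|P\|^2$, which gives (9).

If $S_K>\theta$, then $\sqrt n\le\sigma(4S_K/\theta)^K$. The Taylor polynomial $Q$ of $P$ at zero of degree $K-1$ satisfies, for all real $\lambda$,

$$|P(\lambda)-Q(\lambda)|\le\sqrt n\,|\gamma|\Big(\frac{e\theta|\lambda|}K\Big)^K\le\Big(\frac{4eR|\lambda|}r\Big)^K\|P\| .$$

Thus $\int_{-r}^r|Q|^2\le C^K\|P\|^2$, and (8) applied to $Q$ again gives (9).

Next we use a product of sinc functions, as in the classical construction of smooth functions with compact support [13, §1.3]. Put

$$\Psi(u)=\operatorname{sinc}^2(\mathcal Tu)\,\operatorname{sinc}^K\Big(\frac{2C_1u}r\Big)\prod_{k=1}^K\operatorname{sinc}\Big(\frac{2u}{R\omega_k}\Big),\qquad F(\lambda)=P(\lambda)\Psi(\lambda-x).$$

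The function $F$ is square integrable. Its Fourier transform is supported in $[-\tau,\tau]$, where

$$\tau=\theta+2\mathcal T+2(C_1+1)S_K/R\le C\mathcal T .$$

By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$|P(x)|^2=|F(x)|^2\le\frac\tau\pi\int|F|^2. \tag{10}$$

Note that $|\lambda-x|\ge|\lambda|/2$ when $|\lambda|\ge R$. For $|\lambda|\le r\le R\omega_K$, the squared product over $k$ in $\Psi(\lambda-x)$ is therefore at most $w(\lambda)$. Moreover,

$$\operatorname{sinc}^4(\mathcal T(\lambda-x))\le\frac{16}{(1+\mathcal T|\lambda-x|)^4}\le\frac{C\varrho(x)^{2\alpha}}{(1+|\lambda|)^3\varrho(\lambda)^{2\alpha}},$$

because $\mathcal T\ge1$ and $\varrho(\lambda)\le\varrho(x)(1+\mathcal T|\lambda-x|)$. Thus

$$\int_{-r}^r|F|^2\le C\varrho(x)^{2\alpha}\int|P|^2V\le C\varrho(x)^{2\alpha}\|P\|^2 .$$

For $|\lambda|>r$, the factor $\operatorname{sinc}^K$ cancels the growth in (9), so $|F(\lambda)|^2\le16(\mathcal T|\lambda|)^{-4}\|P\|^2$. This region contributes at most $C\mathcal T^{-4}\|P\|^2\le C\varrho(x)^{2\alpha}\|P\|^2$. The lemma now follows from (10). ∎

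Let $\mathsf P_f$ denote the law of the data, and let $\mathrm{TV}$ be the total variation distance.

**Lemma 6.** *Let $f_0,f_1\ge cV$ be even integrable functions that coincide outside $[-\Lambda,\Lambda]$. Then*

$$\mathrm{TV}(\mathsf P_{f_0},\mathsf P_{f_1})^2\le C\,\mathcal T\int_0^\Lambda\varrho^{2\alpha}\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\,d\lambda .$$

*Proof.* For $u\in[0,1]$ put $f_u=((1-u)\sqrt{f_0}+u\sqrt{f_1})^2$, so that $f_u\ge cV$. The covariance matrix $\Sigma_u$ of the data is real and positive definite. Define the vector function $\phi(\lambda)=\Sigma_u^{-1/2}(e^{it_l\lambda})_l$.

Then $|\phi(\lambda)|^2$ is even and equals $\max_\gamma|P(\lambda)|^2/\|P\|^2$, with the norm of Lemma 5 for $f_u$. Also, $\int\phi\phi^*f_u\le\mathrm{Id}$ as matrices. Hence the functions $\phi_l\sqrt{f_u}$ satisfy Bessel's inequality. The Fisher information about $u$ is therefore

$$I(u)=\frac12\big\|\Sigma_u^{-1/2}\dot\Sigma_u\Sigma_u^{-1/2}\big\|_{HS}^2=2\sum_{k,l}\Big|\int\phi_k\overline{\phi_l}\sqrt{f_u}\big(\sqrt{f_1}-\sqrt{f_0}\big)\Big|^2\le2\int|\phi|^2\big(\sqrt{f_1}-\sqrt{f_0}\big)^2 .$$

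Apply Lemma 5 and the inequality $\mathrm{TV}\le\frac12\int_0^1\sqrt{I(u)}\,du$. ∎

**Theorem 2.** *For every $s_0>1$ and $\alpha\in(0,1/2)$ there are constants $L,c_1,c_2>0$ with the following property. For all $\omega,\theta,n$ and $\sigma$, the class $\mathcal F(L,\omega)$ contains densities $f_0,f_1,f_2$ with the parameters*

$$(s_0,\alpha),\qquad(s_0+c_1\mathcal T^{-1},\ \alpha),\qquad(s_0,\ \alpha+c_2\mathcal T^{-4/9}),$$

*such that $\mathrm{TV}(\mathsf P_{f_0},\mathsf P_{f_i})\le1/2$, $i=1,2$, for every design of $n$ points in $[-\theta,\theta]$. Consequently, for every design and all estimators $\tilde s$, $\tilde\alpha$,*

$$\sup_{f\in\mathcal F(L,\omega)}\mathsf P_f\Big(|\tilde s-s_0(f)|\ge\frac{c_1}{2\mathcal T}\Big)\ge\frac14,\qquad\sup_{f\in\mathcal F(L,\omega)}\mathsf P_f\Big(|\tilde\alpha-\alpha(f)|\ge\frac{c_2}{2\mathcal T^{4/9}}\Big)\ge\frac14 .$$

*Proof.* Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Let $0<\kappa\le1/4-\alpha/2$. The constants below do not depend on $\kappa$.

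*The density $f_0$.* Put $W(\lambda)=w(\lambda)\min(1,R^2/\lambda^2)$. Let $h$ be the convolution of $W(\cdot/2)$ with $\chi/\int\chi$. Then $h=1$ on $[-R,R]$. By the monotonicity of $W$,

$$h\ge W,\qquad |h^{(i)}(\lambda)|\le CW(\lambda/4),\quad 0\le i\le4 .$$

The definition of $w$ gives $W(\lambda)\le\min(1,R^4/\lambda^4)$ and $\int\lambda^{2k}W\le4R(R\omega_k)^{2k}$. Hence $f_0=h/|\lambda^2-s_0^2|^{2\alpha}$ belongs to $\mathcal F(L,\omega)$ for a sufficiently large $L$, and $f_0\ge cV$.

The densities $f_1$ and $f_2$ will coincide with $f_0$ outside $[-\Lambda,\Lambda]$ and have bounded integrals. They will therefore satisfy the moment conditions after $L$ is enlarged.

*Moving the pole.* Put $\Delta=\kappa/\mathcal T$, $s_1=s_0+\Delta$, and

$$f_1=\frac{h_1}{|\lambda^2-s_1^2|^{2\alpha}},\qquad h_1(\lambda)=h(\lambda)\Big|\frac{\lambda^2-s_1^2}{\lambda^2-s_0^2}\Big|^{2\alpha(1-\chi(\lambda/\Lambda))} .$$

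The factor multiplying $h$ equals $1$ for $|\lambda|\le s_0+1$. It is bounded above and away from zero, and it has bounded derivatives. Hence $f_1\in\mathcal F(L,\omega)$ for large $L$. Since $|\lambda-s_1|\le\varrho(\lambda)$, we also have $f_1\ge cV$.

Let $\lambda\in[0,\Lambda]$ and $x=\lambda-s_0$. Over $|x|\le2\Delta$, the integral of $f_0+f_1$ is at most $C\Delta^{1-2\alpha}$, and $\varrho\le3/\mathcal T$. For $|x|>2\Delta$ we have $|f_1/f_0-1|\le C\Delta/|x|$. Lemma 6 gives

$$\mathrm{TV}(\mathsf P_{f_0},\mathsf P_{f_1})^2\le C(\mathcal T\Delta)^{1-2\alpha}+C\mathcal T\Delta^2\int_{2\Delta}^\infty\frac{x^{2\alpha}+\mathcal T^{-2\alpha}}{x^{2+2\alpha}}\,dx\le C\kappa^{1-2\alpha}.$$

*Changing the exponent.* Now put $\varepsilon=\mathcal T^{-1/9}/4$, $\Delta=\kappa\varepsilon^4$ and $x=|\lambda|-s_0$. Define

$$f_2=f_0e^{2\Delta\zeta},\qquad \zeta(\lambda)=\chi(x/\varepsilon)\log\frac\varepsilon{|x|}-\chi(\lambda/\varepsilon)\log|\lambda^2-s_0^2| .$$

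The second term of $\zeta$ preserves the conditions of Assumption 1 at the origin. We have

$$f_2=\frac{h_2}{|\lambda^2-s_0^2|^{2(\alpha+\Delta)}},\qquad h_2=he^{2\Delta q},$$

where

$$q(\lambda)=\begin{cases}(1-\chi(\lambda/\varepsilon))\log|\lambda^2-s_0^2|,&|\lambda|\le\varepsilon,\\[2pt](1-\chi(x/\varepsilon))\log(|x|/\varepsilon)+\log\varepsilon+\log(|\lambda|+s_0),&|\lambda|>\varepsilon.\end{cases}$$

The function $q$ is smooth and vanishes near $0$. It satisfies

$$|q(\lambda)|\le C+\log(1/\varepsilon)+2\log(1+|\lambda|),\qquad |q^{(i)}|\le C\varepsilon^{-i},\quad 1\le i\le4 .$$

Since $\Delta\le\varepsilon^4$, it follows that $h_2=1$ near $0$, $h_2(s_0)\ge c$, and $|h_2^{(i)}(\lambda)|\le C(1+|\lambda|)^{-3}$ for $0\le i\le4$. Also, $2\alpha+2\Delta\le\alpha+1/2<1$. Thus $f_2\in\mathcal F(L,\omega)$ for large $L$. As $\zeta\ge-C$, we have $f_2\ge cV$.

Note that $(\sqrt{f_2}-\sqrt{f_0})^2\le\Delta^2\zeta^2e^{2\Delta|\zeta|}f_0$. For $\lambda\ge0$ this vanishes unless $\lambda\le\varepsilon$ or $|x|\le\varepsilon$. On the first set, $\zeta$, $f_0$ and $\varrho$ are bounded. On the second, $\varrho\le5\varepsilon$, $f_0\le C|x|^{-2\alpha}$ and $|\zeta|\le\log(\varepsilon/|x|)$. Lemma 6 gives

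$$\mathrm{TV}(\mathsf P_{f_0},\mathsf P_{f_2})^2\le C\mathcal T\Delta^2\varepsilon\Big(1+\int_0^1u^{-\alpha-1/2}\log^2u\,du\Big)\le C\kappa^2 .$$

Choose $\kappa$ so small that both distances are at most $1/2$, and put $c_1=\kappa$, $c_2=\kappa/256$. The bounds for estimators follow because the two error probabilities of any test between these laws add up to at least $1/2$. ∎

The question from the Introduction can now be settled for a fixed window.

**Corollary 1.** *Fix $\theta>0$ and $\sigma\in[0,1]$, and let $L$ be sufficiently large.*

1. *If $\sum_k1/\omega_k=\infty$, then $\widehat s$ and $\widehat\alpha$ are uniformly consistent over $\mathcal F(L,\omega)$ as $n\to\infty$. They attain the minimax rates $S_K^{-1}$ and $S_K^{-4/9}$.*
2. *If $\sum_k1/\omega_k<\infty$, then neither parameter has an estimator that is consistent at every $f\in\mathcal F(L,\omega)$. This holds even if the whole trajectory on $[-\theta,\theta]$ is observed without noise.*

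*Proof.* By Definition 2, $K\to\infty$ as $n\to\infty$. So the first statement follows from Theorems 1 and 2.

For the second, use Theorem 2 with $\sigma=0$ and with $\mathcal T$ replaced by the larger number $\theta+\sum_{k\ge1}1/\omega_k$. The densities $f_0,f_1,f_2$ then do not depend on $n$ or on the design. The bound $\mathrm{TV}\le1/2$ holds for every finite set of times, and hence on the $\sigma$-field generated by the trajectory. The laws are therefore not mutually singular, which rules out consistency. ∎

## 7. Examples

If $h(\lambda)\le Ce^{-|\lambda|^p}$, then $\mu_k\le(Ck^{1/p})^{2k}$, and one can take $\omega_k=k^{1/p}$. The table gives the order of $\mathcal T$ for several classes. In each case the minimax rates are $\mathcal T^{-1}$ for $s_0$ and $\mathcal T^{-4/9}$ for $\alpha$.

| Class | $\omega_k$ | Regime (A) | Fixed $\theta$ and fixed $\sigma>0$ |
|---|---|---|---|
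| Band-limited | $1$ | $\theta+n$ | $\log n/\log\log n$ |
| Tails $e^{-\lvert\lambda\rvert^p}$, $p>1$ | $k^{1/p}$ | $\theta+n^{1-1/p}$ | $(\log n/\log\log n)^{1-1/p}$ |
| Exponential tails | $k$ | $\theta+\log n$ | $\log\log n$ |
| A non-analytic quasi-analytic class | $k(1+\log k)$ | $\theta+\log\log n$ | $\log\log\log n$ |
| Tails $e^{-\lvert\lambda\rvert^p}$, $p<1$ | $k^{1/p}$ | $\theta+1$ | $1$ |

Classes of finite smoothness behave as in the last row. For them, refining the grid beyond $\theta\delta\le1$ does not improve the rates. At the other extreme, $n$ exact values of a band-limited process in a fixed window give the same rates as a continuous record of length $n$.

As an illustration, take the sequences $\theta_j=j^{13/6}$ and $\delta_j=j^{-133/6}$ from the numerical study in [4]. Then $n_j\asymp j^{73/3}$. For a process with Gaussian spectral tails, $\mathcal T_j\asymp j^{73/6}$, which exceeds the window by a factor of order $j^{10}$.

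The last column shows how strongly this gain depends on precision. A fixed noise level does not move the boundary of consistency, but it makes the rates logarithmic or slower. For example, for a band-limited process in a fixed window, $\mathcal T\asymp n$ holds exactly when $\log(1/\sigma)\ge cn\log n$.

## 8. Conclusion

The behaviour of a spectral density at infinity and at its pole can be specified independently, as noted in [4, Remark 6]. For inference, however, the first determines how much can be learned about the second. A dense sample acts like a record whose length is the window plus a partial Carleman sum. This length gives the minimax rates for both parameters, and one estimator attains them over all the moment classes.

The following problems remain open:

- finding the exact constants in the effective length and the limit distributions of the estimators;
- attaining the lower bound of Theorem 2 when noise is present and the window also grows;
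- finding the optimal rate at an individual density with irregular tails, which may be faster than the minimax rate of its moment class;
- extending the results to random fields and to non-Gaussian processes.

## References

[1] H. M. Alomari, A. Ayache, M. Fradon, A. Olenko. Estimation of cyclic long-memory parameters. *Scand. J. Stat.* 47 (2020), 104–133.

[2] D. W. K. Andrews, P. Guggenberger. A bias-reduced log-periodogram regression estimator for the long-memory parameter. *Econometrica* 71 (2003), 675–712.

[3] A. Ayache, M. Fradon, R. Nanayakkara, A. Olenko. Asymptotic normality of simultaneous estimators of cyclic long-memory processes. *Electron. J. Stat.* 16 (2022), 84–115.

[4] A. Ayache, S. Kravchenko, A. Olenko. On filter-type estimation of discretely sampled cyclic long-memory processes. arXiv:2407.12444.

[5] Th. Bang. The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.* 1 (1953), 137–152.

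[6] D. Batenkov, L. Demanet, H. N. Mhaskar. Stable soft extrapolation of entire functions. arXiv:1806.09749.

[7] S. Castruccio. A general framework for identifiability and estimation of microergodic parameters: the Matérn model and beyond. arXiv:2612.10006.

[8] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. arXiv:1605.09601.

[9] T. Erdélyi, C. Musco, C. Musco. Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340.

[10] L. Giraitis, J. Hidalgo, P. M. Robinson. Gaussian estimation of parametric spectral density with unknown pole. *Ann. Statist.* 29 (2001), 987–1023.

[11] L. Giraitis, P. M. Robinson, A. Samarov. Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.* 18 (1997), 49–60.

[12] J. Hidalgo. Semiparametric estimation for stationary processes whose spectra have an unknown pole. *Ann. Statist.* 33 (2005), 1843–1889.

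[13] L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.

[14] R. Kartsioukas, S. Stoev, T. Hsing. Spectral density estimation of function-valued spatial processes. arXiv:2302.02247.

[15] A. L. Levin, D. S. Lubinsky. Christoffel functions, orthogonal polynomials, and Nevai's conjecture for Freud weights. *Constr. Approx.* 8 (1992), 463–535.

[16] N. Levinson, H. P. McKean. Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise. *Acta Math.* 112 (1964), 99–143.

[17] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5 (1994), 663–717.

[18] F. Nazarov, M. Sodin, A. Volberg. Lower bounds for quasianalytic functions, I. How to control smooth functions? arXiv:math/0208233.

[19] A. Qaqish, D. Li. Identifiability for Gaussian processes with holomorphic kernels. *International Conference on Learning Representations*, 2025.

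[20] A. V. Skorokhod, M. I. Yadrenko. On absolute continuity of measures corresponding to homogeneous Gaussian fields. *Theory Probab. Appl.* 18 (1973), 27–40.

[21] M. L. Stein. *Interpolation of Spatial Data.* Springer, 1999.

[22] W. Xu, M. L. Stein. Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA J. Uncertain. Quantif.* 5 (2017), 138–175.

[23] Y. Yajima. Estimation of the frequency of unbounded spectral densities. *ASA Proceedings of the Business and Economic Statistics Section*, 1996.

[24] H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99 (2004), 250–261.
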